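# COUNTING OPTIMAL MODELS FOR GENE NETWORKS UNDER WEIGHTED SCORES

Claude

*Autonomous unpublished manuscript*

Exact search for Bayesian networks removes the uncertainty caused by heuristics. When several sources of evidence enter the score, however, the result still depends on their weights. We ask how many networks on $n$ genes can be made optimal by adjusting $d$ linear weights. For fixed $d$, in the worst case over real-valued local scores, the answer is $2^{dn+\Theta(n)}$, although the search space is super-exponential. If each gene has at most one parent, it is $n^{\Theta(d\log n)}$. This bound rests on a procedure that finds an optimum branching in $O(\log n)$ rounds of polynomially many comparisons. If the number of parents is limited by a constant of at least two, the answer lies between $2^{\Omega(n/\log n)}$ and $(4d)^n n^{O(1)}$. The lower bound needs only one weight and two candidate parents per gene.

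## 1 Introduction

Ott, Imoto and Miyano [16] showed that an optimal Bayesian network can be computed by dynamic programming over subsets of genes. They proposed to use this for choosing the parameters of a score, and noted that sequence or protein interaction data can be built into the score. Each added source of evidence needs a weight, and each choice of weights has its own optimal network. How large a part of the search space can be reached by changing the weights?

Silander et al. [18] observed experimentally that the optimum is very sensitive to the parameter of the BDeu score. We know of no worst-case analysis for Bayesian networks. Polynomial bounds in parametric inference and parametric programming [17,20] need small integer coefficients or polytopes with few edge directions. One can also regard the dynamic program as a shortest path problem, for which the question is well studied [1,2,6,8,15]. But Gusfield's bound [8], applied to $n$ layers of exponential width, gives $2^{O(n\log n)}$, which is no better than counting all orders of the genes.

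We prove the following bounds for fixed $d\ge1$ and arbitrary real scores that depend linearly on the weights.

| parent sets | lower bound | upper bound |
|---|---|---|
| at most one parent | $n^{\Omega(d\log n)}$ | $n^{O(d\log n)}$ |
| at most $m$ parents, or $m$ candidates, $m\ge2$ constant | $2^{\Omega(n/\log n)}$ | $(4d)^n n^{O(1)}$ |
| $O(n^{2/3})$ candidates | $(d+1)^{n-o(n)}$ | $(4d)^{n+o(n)}$ |
| unrestricted | $(2^{d+1}-1)^{n-o(n)}$ | $(2^d\min\{4d,16\})^{n+o(n)}$ |

The first row determines the parametric complexity of optimum branchings up to the constant in the exponent. The best bound we can derive from earlier work is $n^{O(d\log^2 n)}$, using Lovász's parallel algorithm [12].

For $d=1$, the factor $4^n$ comes from combining Gusfield's argument with the halving scheme of Gurevich and Shelah [7]. Hrubeš and Yehudayoff [10] bound planar projections of the Birkhoff polytope similarly. For $d\ge2$ the counts of the two halves can multiply, and we use Helly's theorem to control this.

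Section 2 develops the upper bounds. Section 3 constructs scores with many optimal networks and discusses the remaining gaps.

## 2 The Method

### 2.1 Preliminaries

Let $G$ be a set of $n\ge2$ genes, and put $h=\lceil\log n\rceil$, with logarithms to base 2. Each gene has a family of *permitted* parent sets. A *network* $N$ is an acyclic graph in which every parent set $P^N(g)$ is permitted. We assume that a network exists. Given functions $s_0,\dots,s_d:G\times2^G\to\mathbb R$ and $\lambda\in\mathbb R^d$, we minimize

$$score_\lambda(N)=\sum_{g\in G}\Big(s_0(g,P^N(g))+\sum_{i=1}^d\lambda_i s_i(g,P^N(g))\Big).$$

**Examples:**

1. $s_0$ measures the fit to expression data, and $s_1$ is a complexity penalty.
2. $s_1,\dots,s_d$ measure disagreement with $d$ sources of prior knowledge.

**Definition 1: attainability**
A network is *attainable* if it is the only optimal network for some $\lambda$. We call such a $\lambda$ a *witness*. •

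Suppose that $K$ values of $\lambda$ have pairwise disjoint sets of optimal networks. Then a small generic change of $s_0$ gives $K$ attainable networks. Our upper bounds therefore also hold for the number of linear pieces of the optimal score, which is the relevant count when equivalent networks tie.

Since only finitely many witnesses matter, a parent set that is not permitted can be replaced by a permitted one with a very large score.

### 2.2 Counting Along the Dynamic Program

**Definition 2: segments**
Let $A\subseteq A'\subseteq G$. A *segment* for $(A,A')$ is an ordering of $A'-A$ together with a permitted parent set for each of its genes. The parents must be predecessors, that is, members of $A$ or earlier genes of the ordering. •

To break ties, assign distinct powers of two to all triples (gene, predecessor set, parent set). The *best* segment at $\lambda$ is the one of minimal score and, subject to this, of minimal sum of these numbers. Cutting a best segment in two gives two best segments. The set of $\lambda$ at which a given segment is best is defined by strict and weak linear inequalities, so it is convex.

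**Definition 3: $Z$**
For $0\le t\le h$ and $0\le j<2^t$, we call $(\lfloor jn/2^t\rfloor,\lfloor(j+1)n/2^t\rfloor)$ an *interval of level $t$*. We regard the intervals as the nodes of a binary tree, and call the children of an interval its *halves*. Let $\mathcal I$ be a set of intervals. For each $(a,b)\in\mathcal I$, choose a pair $(A,A')$ with $|A|=a$ and $|A'|=b$ that has a segment. Count the tuples of best segments that occur as $\lambda$ varies. We define $Z(\mathcal I)$ as the maximum of this count over all choices of pairs. •

The number of attainable networks is at most $Z(\{(0,n)\})$.

The next lemma is a version of Weibel's bound for Minkowski sums [19, Corollary 2]. Its proof follows the standard argument for the fractional Helly theorem [13].

**Lemma 1**
Take $d+1$ finite families, each consisting of pairwise disjoint convex subsets of $\mathbb R^d$. Let $z$ be the number of tuples, with one set from each family, that have a common point. Let $z_j$ be this number when family $j$ is omitted. Then $z\le\sum_j z_j$.

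**Proof.** Fix a common point for each of the $z$ tuples. Shrink every set to the convex hull of the fixed points it contains. Consider one tuple, and let $p$ be the lexicographically smallest point of its intersection. The points smaller than $p$ form a convex set that misses this intersection. By Helly's theorem, it already misses the intersection of $d$ members of the tuple. So these $d$ members determine $p$, and by disjointness $p$ determines the remaining member. △

**Lemma 2**
(a) If $\mathcal I'$ arises from $\mathcal I$ by replacing an interval of level $t$ with its halves, then $Z(\mathcal I)\le2^{n/2^t+1}Z(\mathcal I')$.
(b) If $|\mathcal I|=d+1$, then $Z(\mathcal I)\le(d+1)Z(\mathcal I-\{I\})$ for some $I\in\mathcal I$.

**Proof.** For (a), classify the tuples by the set of genes placed in the first half. There are at most $2^{n/2^t+1}$ classes, and within each class, cutting the segment gives distinct tuples of best segments for fixed pairs. Part (b) follows from Lemma 1. △

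**Theorem 1**
If every gene has at most $f$ permitted parent sets, at most $(4d)^nf^d(2d+2)^{dh}$ networks are attainable. For any permitted parent sets, at most $2^{(d+4)n}(2d+2)^{dh^2}$ networks are attainable.

**Proof.** Start with $\mathcal I=\{(0,n)\}$. A *move* halves one interval and, if there are now $d+1$ intervals, discards the one given by Lemma 2(b). A move at level $t$ costs a factor of at most $(2d+2)2^{n/2^t}$. We call $n/2^t$ its *size*. We stop when all intervals have level $h$. At most $d$ intervals $(a,b)$ then remain. Each has $b-a\le1$, and hence at most $\min\{f,2^a\}$ segments for any pair.

For the first bound, always halve an interval of smallest level. All intervals of level $t$ that are ever halved are then present at the same time, so there are at most $\min\{2^t,d\}$ of them. Thus there are at most $dh$ moves. With $k=\lfloor\log d\rfloor$, their total size is at most

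$$n\sum_{t\ge0}\min\{1,d2^{-t}\}=n(k+1+d2^{-k})\le n(\log d+2),$$

because $2^x\le1+x$ on $[0,1]$. This proves the first bound.

For the second bound, let $H_i$ be the rightmost interval of level $i$, let $J_i$ be its sibling, and put $n_i=n/2^i$. First halve $H_0,H_1,\dots,H_{h-1}$, as long as they are present. These moves have total size at most $2n$. Then, in phases $i=h,\dots,1$, process the subtree of $J_i$ completely, smallest level first. There are at most $dh^2$ moves altogether.

Let $q_i$ be the largest number of intervals of this subtree present between moves in phase $i$, with $q_i=0$ if $J_i$ is absent. The moves of phase $i$ have total size at most

$$n_i\sum_{t\ge0}\min\{1,q_i2^{-t}\}\le n_i(2+q_i/2).$$

So all moves together have size at most $4n+\frac12\sum_iq_in_i$.

From phase $i$ onward, nothing in the subtree of $H_i$ is halved. Hence at most $d-q_i$ final intervals lie in that subtree. Pad the final set to $d$ members with copies of $(0,0)$, counted as lying outside all these subtrees. A member $(a,b)$ that lies outside the subtree of $H_i$ exactly for $i\ge j$ satisfies

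$$a\le n-n_j\le n-\tfrac12\sum_{i\ge j}n_i.$$

Summing over the members gives $\sum a\le dn-\frac12\sum_iq_in_i$. Adding the total size of the moves gives at most $(d+4)n$. △

**Corollary 1**
For constant $d$, the upper bounds in the last three rows of the table hold.

**Proof.** Use $f=n^{O(1)}$, $f=2^{O(n^{2/3})}$ and $f\le2^n$, respectively. For the last row, also use the second bound. △

### 2.3 The Algorithm for One Parent

Suppose now that every gene has at most one parent. Write $c(u,w)$ for the score of gene $u$ with parent $w$, where $w=0$ stands for no parent. We call $c$ *generic* if these numbers are linearly independent over $\mathbb Q$. An integer combination of them then has a unique coefficient vector, which we call its *form*. To *determine* a quantity means to find its form. The form of the optimal score identifies the optimal network.

A *round* compares $n^{O(1)}$ pairs of integer combinations of the $c(u,w)$, chosen according to the outcomes of earlier rounds. Between rounds there is no access to $c$. We show that the outcome of Edmonds' algorithm can be determined in few rounds.

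**Definition 4: clusters**
A *cluster* $S\subseteq G$ has a number $y(S)$ and reduced scores $\rho(S,w)\ge0$ for $w\in(G\cup\{0\})-S$. Its *exit* $e(S)$ is the first $w$, in a fixed order, with $\rho(S,w)=0$. Each singleton is a cluster, with

$$y(\{u\})=\min_wc(u,w),\qquad\rho(\{u\},w)=c(u,w)-y(\{u\}).$$

Pairwise disjoint clusters $T_1,\dots,T_p$ form a *cycle* if $e(T_j)\in T_{j+1}$ for all $j$ modulo $p$. As long as some maximal clusters form a cycle, their union $S$ becomes a cluster with *parts* $T_1,\dots,T_p$, and

$$y(S)=\min_{j,\ w\notin S}\rho(T_j,w),\qquad\rho(S,w)=\min_j\rho(T_j,w)-y(S).\tag{1}$$

•

By Edmonds' theorem [4], the optimal score is $\sum_Sy(S)$, summed over all clusters. There are fewer than $2n$ clusters, and any two are nested or disjoint. For $|S|>1$ we have $y(S)\ge0$. Hence $\rho(T,w)\ge\rho(S,w)$ for clusters $T\subseteq S$ and $w\notin S$.

Clusters can be nested to linear depth. Lovász [12] handles this with $O(\log n)$ phases, each containing a shortest path computation. We run a single shortest path computation alongside the contractions, and measure a path by the sizes of the clusters it crosses. A related scheduling by size is used for undirected spanning trees [3].

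**Definition 5: $D_k$**
A *route* from $u_0$ to $u_p$ is a sequence $u_0,T_1,u_1,\dots,T_p,u_p$, where $p\ge0$ and the $T_j$ are clusters with $u_{j-1}\in T_j$ and $u_j\notin T_j$. Its *length* is $\sum|T_j|$ and its *cost* is $\sum\rho(T_j,u_j)$. We define $D_k(u,w)$ as the least cost of a route from $u$ to $w$ of length at most $k$, or $\infty$ if there is none. •

The *$k$-record* consists of the clusters of size at most $k$, their exits, the forms of their values $y$ and $\rho$, and the forms of $D_0,\dots,D_k$. The maximal members among these clusters are called *$k$-maximal*. The algorithm doubles $k$ in four rounds.

| | |
|---|---|
| Step 1: | Compare all $c(u,w)$ to obtain the 1-record. Set $k=1$. |
| Step 2: | While $k<n$, perform the following four steps and double $k$. |
| Step 2a: | For each cycle of $k$-maximal clusters whose union $C$ has at most $2k$ genes, determine $y(C)$, $\rho(C,\cdot)$ and $e(C)$ by (1). |
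| Step 2b: | For each such $C$ and $w\notin C$, determine $E_C(w)=\min_{v\notin C}(\rho(C,v)+D_k(v,w))$. |
| Step 2c: | For each such $C$, compare all numbers $E_C(v)+\rho(T,w)$, where $T$ is $C$ or a cluster of size at most $k$. Deduce all clusters of size at most $2k$ that contain $C$, with their exits and values. |
| Step 2d: | Determine $D_\ell$ for all $\ell\le2k$. |
| Step 3: | Return the form of $\sum_Sy(S)$. |

### 2.4 Correctness and Number of Rounds

The difficulty lies in Step 2c, where one round has to decide a long chain of contractions. We first show that clusters can be recognized from exits alone.

**Lemma 3**
The members of any cycle of clusters are exactly the parts of a cluster.

**Proof.** Some member is a part of a cluster, since otherwise the construction in Definition 4 would not have stopped. Let $S$ be a smallest cluster having a member $T_j$ as a part. Then $S$ contains $T_j$ and $e(T_j)\in T_{j+1}$, so it strictly contains $T_{j+1}$. By minimality, $T_{j+1}$ is a part of $S$. Continuing in this way, all members are parts of $S$. The parts of $S$ form a single cycle, so there are no others. △

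The next lemma shows that the sums of $y$ along a chain are among the numbers determined in Step 2b, before the chain itself is known.

**Lemma 4**
Let $C=S_0\subset S_1\subset\dots\subset S_t$ be clusters, each a part of the next, with $|C|>k$ and $|S_t|\le2k$. Put $Y_i=y(S_1)+\dots+y(S_i)$ and $Y_0=0$. Then $Y_t=E_C(e(S_t))$.

**Proof.** Call the parts of $S_j$ other than $S_{j-1}$ its *side parts*. Define a potential $\psi$ to be $0$ on $C$, to be $Y_{j-1}$ on $S_j-S_{j-1}$, and to be $Y_t$ outside $S_t$. Induction on (1) gives, for $w\notin S_i$,

$$\rho(S_i,w)+Y_i=\min_T\big(\psi(T)+\rho(T,w)\big),\tag{2}$$

where $T$ ranges over $C$ and the side parts of $S_1,\dots,S_i$.

We claim that for each $i$ there is a route of cost $Y_i$ that begins with a step through $C$, ends at $e(S_i)$, and uses pairwise disjoint clusters within $S_i$. Let $T$ attain the minimum in (2) for $w=e(S_i)$. If $T=C$, a single step suffices. Otherwise $T$ is a side part of some $S_j$ with $j\le i$. By induction, take the route to $e(S_{j-1})$, of cost $Y_{j-1}=\psi(T)$. Follow the exits of the side parts of $S_j$ at no cost until $T$ is entered, and then step to $w$. This proves the claim. After its first step, the route for $i=t$ has length at most $|S_t|-|C|<k$. Hence $E_C(e(S_t))\le Y_t$.

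Conversely, let $T$ be $C$ or a cluster of size at most $k$. Then $T$ lies within $C$, within a side part, or outside $S_t$. So $\psi$ is constant on $T$. We claim that

$$\rho(T,w)\ge\psi(w)-\psi(T)\qquad\text{for all }w\notin T.$$

This is clear unless $\psi(w)>\psi(T)$. In that case $\psi(w)=Y_i$, where $i$ is the largest index with $w\notin S_i$. Since the $Y_j$ are nondecreasing, $T\subseteq S_i$. Let $T'\supseteq T$ be $C$ or the side part containing $T$. By (2),

$$\rho(T,w)\ge\rho(T',w)\ge Y_i-\psi(T),$$

as claimed. Summing this inequality along any route that occurs in $E_C(e(S_t))$ shows that its cost is at least $Y_t$. △

**Theorem 2**
Suppose that each gene has at most one parent. For generic scores, the algorithm determines the optimal network in $4h+1$ rounds. For any scores and any $d\ge1$, at most $n^{O(d\log n)}$ networks are attainable.

**Proof.** A minimum of polynomially many known forms takes one round. This covers Steps 1, 2a and 2b.

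By Lemma 3, Step 2a finds exactly the minimal clusters with size in $(k,2k]$. Every cluster with size in this range lies on a chain, as in Lemma 4, that starts at one of them.

For Step 2c, suppose that $S_0,\dots,S_{i-1}$ and their exits are known. If $S_{i-1}$ is a part of a cluster $S_i$ of size at most $2k$, the other parts have size less than $k$ and are $k$-maximal. So we follow exits from $S_{i-1}$ through $k$-maximal clusters. By Lemma 3, $S_i$ exists exactly if this leads back to $S_{i-1}$ with total size at most $2k$, and then its parts are known.

By Lemma 4, $Y_j=E_C(e(S_j))$ for $j<i$. Thus all terms on the right of (2), for all $w$, have already been compared with each other. This determines $\rho(S_i,w)+Y_i$ for every $w$. The minimum over $w$ is $Y_i$, and we obtain $y(S_i)$, $\rho(S_i,\cdot)$ and $e(S_i)$ without a further round.

For Step 2d, consider a nonempty route of length at most $2k$. Remove the first step at which the accumulated length exceeds $k$, or the last step if there is no such step. The two remaining routes have length at most $k$. Hence, for $u\ne w$ and $\ell\le2k$,

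$$D_\ell(u,w)=\min\big(D_i(u,u')+\rho(T,w')+D_j(w',w)\big),$$

where the minimum is over $i,j\le k$, clusters $T$ with $i+|T|+j\le\ell$, and $u'\in T$, $w'\notin T$. Also $D_\ell(u,u)=0$. This takes one round and completes the $2k$-record.

We pass from rounds to a count as in Mulmuley [14]. Fix a witness for each attainable network. Change $s_0$ slightly so that $c$ is generic at every witness and the witnesses remain valid. This is possible because only countably many hyperplanes must be avoided. Every comparison tests the sign of an affine function of $\lambda$, and $p$ affine functions on $\mathbb R^d$ have at most $(2p+1)^d$ sign patterns. Given the earlier outcomes, each round therefore has $n^{O(d)}$ possible outcomes. The sequence of all outcomes determines the network. △

## 3 Results

### 3.1 Networks with One or Two Parents per Gene

**Theorem 3**
For large $n$ and $1\le d\le\sqrt n$, the maximum number of attainable networks with at most one parent per gene is $n^{\Theta(d\log n)}$.

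**Proof.** Only the lower bound remains. We use the following result of Carstensen [2], proved in detail in [6]. For large $\nu$ there is an acyclic graph with $\nu$ vertices, a source $\sigma$, a sink $\tau$, and edge weights affine in one parameter, in which $\nu^{\Omega(\log\nu)}$ paths from $\sigma$ to $\tau$ are each uniquely shortest for some value of the parameter.

Number the vertices in topological order, and add $L(j-i)$ to the weight of each edge $(i,j)$. This preserves shortest paths. For large $L$, it makes all weights positive at the witnesses.

Take the vertices as genes. The gene $\tau$ has no parent, and every other gene must have one. For each edge $(u,w)$, gene $u$ may take the parent $w$, with the edge weight as score. Every gene other than $\sigma$ and $\tau$ may also take the parent $\sigma$, with score 0.

In any network, following parents from $\sigma$ traces a path of the graph to $\tau$. At a witness, the only optimal network therefore consists of the shortest path, with all other genes attached to $\sigma$. Now take $d$ disjoint copies with $\nu=\lfloor n/d\rfloor$, each with its own weight $\lambda_i$. △

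Here and below, isolated genes are added to reach exactly $n$. A second parent raises the count almost to an exponential. The construction places solutions on a parabola, a device known from 0/1-polytopes [11].

**Theorem 4**
Suppose that $K$-bit integers can be squared by a Boolean circuit with $S$ gates of fan-in at most two, inputs included. Then there are scores on $O(S)$ genes, with $d=1$ and at most two candidate parents per gene, for which at least $2^K$ networks are attainable. In particular, $2^{\Omega(n/\log n)}$ networks can be attainable under these restrictions.

**Proof.** A *state* of an input gate is its value. A state of another gate is an assignment to its inputs, which fixes its value. Form a graph $\Gamma$ on all states. Join the states of each gate to each other, and join contradictory states of gates connected by a wire. Then $\Gamma$ has $O(S)$ vertices and edges. Its independent sets of size $S$ correspond to the inputs $X\in\{0,\dots,2^K-1\}$, and there are no larger ones.

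Give each state the weight $-L$. Add $2^j$ if it sets output bit $j$ to 1, and add $-2^{i+1}\lambda$ if it sets input bit $i$ to 1. The set corresponding to $X$ has weight $-LS+X^2-2\lambda X$. For large $L$, it is the only independent set of minimal weight at $\lambda=X$.

Make each vertex $v$ of $\Gamma$ a gene. If its neighbours are $w_1,\dots,w_k$, add genes $v_1,\dots,v_k$. The only permitted parent set of $v_1$ is $\{w_1\}$, and that of $v_i$ for $i>1$ is $\{v_{i-1},w_i\}$. These have score 0. The gene $v$ either has no parent, with score 0, or is *active* and has the parent $v_k$, with its weight as score.

Two adjacent active vertices create a directed cycle. Conversely, every directed cycle passes through vertices of $\Gamma$, all of these are active, and consecutive ones are adjacent. So networks correspond to independent sets, with equal scores. Finally, $S=O(K\log K)$ is possible by the multiplication algorithm of Harvey and van der Hoeven [9], which also applies to Boolean circuits. △

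### 3.2 Networks with Large Parent Sets

The remaining constructions use a set $U$ of genes and $d$ small nonempty groups $R_1,\dots,R_d$ of further genes, called *readers*. A reader $r$ has a *window* $W_r\subseteq U$, permitted parent sets $B\subseteq U$, and values $\varphi_r(B,x)$ that are affine in a real number $x$.

A *reading* of a group consists of a set $A\subseteq U$ and, for each reader of the group, a permitted set $B_r$ with $A\cap W_r\subseteq B_r\subseteq A$. Its value at $x$ is $\sum_r\varphi_r(B_r,x)$.

**Lemma 5**
Let $\Lambda\subset\mathbb R^d$ be finite. Suppose that for each $\lambda\in\Lambda$ there is a chain $A_1\subseteq\dots\subseteq A_d$ such that $R_i$ has readings of minimal value at $\lambda_i$, and all of them use the set $A_i$. Then there are scores whose optimal networks at each $\lambda\in\Lambda$ correspond to the $d$-tuples of minimal readings. In these networks, all parents of genes in $U$ are readers.

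**Proof.** Permit each $u\in U$ to take any union of groups as its parent set. Its score is $L$ times the number of readers $r$ with $u\in W_r$ that are not parents of $u$. Give $r\in R_i$ the score $\varphi_r(B,\lambda_i)-L|B\cap W_r|$.

In a network, let $A_i'$ be the set of genes of $U$ that do not have the members of $R_i$ as parents. Acyclicity forces $B_r\subseteq A_i'$ for $r\in R_i$. The score of the network is therefore

$$\sum_i\sum_{r\in R_i}\Big(\varphi_r(B_r,\lambda_i)+L\,|(A_i'\cap W_r)-B_r|\Big).$$

For large $L$, this is at least the sum of the minimal values, with equality exactly when every group has a minimal reading. Each tuple of minimal readings does give a network, because its edges follow the order $A_1,R_1,A_2-A_1,R_2,\dots,R_d,U-A_d$. △

**Theorem 5**
Let $d\ge1$ be constant.
(a) With $O(n^{2/3})$ candidate parents per gene, $(d+1)^{n-o(n)}$ networks can be attainable.
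(b) With unrestricted parent sets, $(2^{d+1}-1)^{n-o(n)}$ networks can be attainable.

**Proof.** Let $|U|=\nu$. Divide $U$ into $q=\lceil\nu^{1/3}\rceil$ blocks $U_j$ of size at most $b=\lceil\nu/q\rceil$. Label the genes of $U$ with distinct powers of two whose sum is below $1/(8q)$. Let $z(B)$ be the sum of the labels in $B$, so that $z$ is injective. Both constructions use $O(q^2)$ readers, so $\nu=n-o(n)$.

(a) Each group has a reader for every ordered pair $(j,k)$. Its window is $U_j\cup U_k$, all subsets of the window are permitted, and

$$\varphi(B,x)=z(B\cap U_j)\big(z(B\cap U_k)-2x/q\big).$$

The reading with set $A$ has value $z(A)^2-2xz(A)$. At $x=z(A^*)$, this is minimal only for $A=A^*$. By Lemma 5, each of the $(d+1)^\nu$ chains gives an attainable network.

(b) Here a weight encodes both a set and an integer, on two different scales as in [15]. Fix sizes $a_1\le\dots\le a_d$. We describe the group for $a=a_i$.

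Put $M=\max\{1,\lfloor2^{a-b}/(2\nu)\rfloor\}$. There is a map $\eta:2^U\to\{1,\dots,M\}$ that takes every value on the subsets of each set of size at least $a-b$. This is trivial if $M=1$. Otherwise a random map fails with probability at most $2^\nu Me^{-2\nu}<1$.

One reader has window $U$, is permitted exactly the sets of size $a$, and has value $z(B)^2$. For each block there is a further reader with window $U_j$, which is permitted all subsets of $U$. Its value is

$$\frac{t_j^2}{q}+2z(B\cap U_j)\,t_j-\frac{x^2}{q},\qquad\text{where }t_j=\eta(B-U_j)-x.\tag{3}$$

This is affine in $x$. Every reading has $|A|=a$, so each block reader can choose any value of $\eta$, independently of the others.

Let $x=Y+z(A^*)$, where $Y\in\{1,\dots,M\}$ and $|A^*|=a$. If a block reader chooses $\eta=Y$, then $-1/8\le t_j\le0$, and the first two terms of (3) sum to at most $1/(64q)$. Otherwise $|t_j|\ge7/8$, and they sum to at least

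$$|t_j|(|t_j|-1/4)/q\ge35/(64q).$$

In a minimal reading, all block readers therefore choose $Y$. The total value is then $(z(A)-z(A^*))^2-x^2$, which forces $A=A^*$.

By Lemma 5, each chain with sizes $a_1,\dots,a_d$, together with each choice of $Y_1,\dots,Y_d$, gives a value of $\lambda$. The sets of optimal networks at these values are pairwise disjoint. Each chain contributes at least $2^{a_1+\dots+a_d-o(\nu)}$ values. Summing over the chains of all sizes, gene by gene, gives

$$\sum_{A_1\subseteq\dots\subseteq A_d}2^{|A_1|+\dots+|A_d|}=(1+2+\dots+2^d)^\nu.$$

There are at most $(\nu+1)^d$ choices of sizes. Choose the one that contributes most, and break ties as in Section 2.1. △

### 3.3 Computational Consequences and Limitations

For $d=1$, the method of Eisner and Severance [5] finds all linear pieces of the optimal score with a number of exact optimizations proportional to the number of pieces. With Theorem 1, the whole range of one weight can thus be explored in $2^{O(n)}$ arithmetic operations. By Theorem 5, the output can contain $3^{n-o(n)}$ networks, far more than the $n2^{n-1}$ pairs of a gene and a parent set.

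The counting argument of Theorem 2 applies to any procedure that works in rounds. Hence Theorem 3 shows that $\Theta(\log n)$ rounds are optimal for one parent, and Theorem 4 shows that two candidate parents can require $\Omega(n/\log^2n)$ rounds. The work between rounds is not counted in these statements.

For a constant number $m\ge2$ of parents, we have not decided whether the count is truly exponential. By Theorem 4, an upper bound of $2^{o(n)}$ would prove that squaring has no circuits of linear size. In the last two rows of the table, the base of the exponential is determined only up to an absolute constant factor.

The lower bounds use constructed scores, and we do not claim that they arise from expression data. Parameters that enter nonlinearly, such as the equivalent sample size of BDeu, are not covered.

## 4 Conclusion

We have bounded the number of networks that can be made optimal by weighting several scores. With a fixed number of linear weights, only exponentially many networks can be reached, regardless of the precision of the scores. With one parent per gene the worst case is quasi-polynomial. With two it is already almost exponential, so neither limiting the number of parents nor preselecting candidates guarantees a short list of alternatives.

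Two problems remain. The first is to close the gap for two parents. The second is to find the exact base for one weight and unrestricted parent sets, which lies between 3 and 8.

## References

1. F. Barth, S. Funke, C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. *European Symposium on Algorithms*, 2022.
2. P.J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.
3. K.W. Chong, Y. Han, T.W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. *Journal of the ACM*, 48: 297–323, 2001.
4. J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B: 233–240, 1967.
5. M.J. Eisner, D.G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23: 619–635, 1976.
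6. K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. *Foundations of Computer Science*, 2019. arXiv:1811.05115.
7. Y. Gurevich, S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing*, 16: 486–502, 1987.
8. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.
9. D. Harvey, J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Annals of Mathematics*, 193: 563–617, 2021.
10. P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. *Computational Complexity Conference*, 2021.
11. U.H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, G.M. Ziegler. Extremal properties of 0/1-polytopes. *Discrete & Computational Geometry*, 17: 439–448, 1997.
12. L. Lovász. Computing ears and branchings in parallel. *Foundations of Computer Science*, 464–467, 1985.
13. J. Matoušek. *Lectures on Discrete Geometry*, Section 8.1. Springer-Verlag, 2002.
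14. K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28: 1460–1509, 1999.
15. K. Mulmuley, P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63: 253–267, 2001.
16. S. Ott, S. Imoto, S. Miyano. Finding optimal models for small gene networks. *Pacific Symposium on Biocomputing*, 9: 557–567, 2004.
17. L. Pachter, B. Sturmfels. Parametric inference for biological sequence analysis. *Proceedings of the National Academy of Sciences USA*, 101: 16138–16143, 2004.
18. T. Silander, P. Kontkanen, P. Myllymäki. On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *Uncertainty in Artificial Intelligence*, 2007. arXiv:1206.5293.
19. C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete & Computational Geometry*, 47: 519–537, 2012. arXiv:1002.0155.
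20. *Polyhedral Structures for Parametric Linear Programs*. Preprint, arXiv:2612.23316, 2026.
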